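# Exact Clustering of Degree-Corrected Precision Matrices: a Sharp Threshold in Polynomial Time when Categories Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Gaussian vectors in $\mathbb R^p$ from each of $K$ categories whose precision matrices lie on $R$ unknown lines through an unknown intercept. We give a polynomial-time estimator that clusters all categories exactly once $n$ times the Chernoff separation exceeds $(1+\eta)\log K$, and we show that the constant is sharp for small degrees. We assume that $K$ exceeds a power, depending on $\eta$, of the dimension, the inverse group proportions and the average signal strength. We also assume bounded spectra and $n\ge C\log K$. Both $p$ and $R$ may grow as small powers of $K$, and all degrees may be distinct. The main tool needs no cluster model. If $p\le K^c$, $n\ge C\log K$, and $n$ and the spectra obey exponential bounds, every category with $K^{1-c}$ neighbours within a small distance $\rho$ is estimated to accuracy $O(\rho+\sqrt{\log K/n})$, whatever the other precision matrices are.

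## 1 Sharp threshold

### Model

Category $k\in[K]$ provides $n$ independent observations from $\mathcal N(0,\Sigma_k)$, with precision matrix $\Omega_k=\Sigma_k^{-1}$ and sample covariance $S_k$. The categories are independent. The degree-corrected model of Hu (2021) is

$$\Omega_k=\Theta_0+u_k\Theta_{z(k)},\qquad z\in[R]^K,\quad u\in\mathbb R^K,\quad R\ge2 .$$

The intercept $\Theta_0$, the symmetric factors $\Theta_r$, the degrees $u_k$ and the number $R$ are unknown. Exact clustering means recovering the partition into the groups $I_r=\{k:z(k)=r\}$.

### Notations

1. The integer $N$ is a size parameter supplied to the algorithms. Put $t=\lceil\log N\rceil$, $\varepsilon=\sqrt{\log N/n}$ and $\gamma=\sqrt{\log K/n}$.

2. For $A,B\succ0$, let $\|X\|_A=\|A^{-1/2}XA^{-1/2}\|_F$ and $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The function $d$ is a metric invariant under inversion (Bhatia, 2007), so we also apply it to centered Gaussian densities. We use the following elementary facts without comment.
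   - If $A\preceq aB$, then $\|X\|_B\le a\|X\|_A$. Also, $B\preceq e^{d(A,B)}A$.
   - If $d(A,B)\le1$, then $\|B-A\|_A\le2d(A,B)$.
   - If $B$ is symmetric and $\|B-A\|_A\le1/2$, then $B\succ0$ and $d(A,B)\le2\|B-A\|_A$.

3. The Chernoff information of densities $f,f'$ with precision matrices $\Omega,\Omega'$ is $\mathrm{Ch}(\Omega,\Omega')=-\min_{\lambda\in[0,1]}\log\int f^{1-\lambda}f'^{\lambda}$. We set it to $+\infty$ if either matrix is not positive definite.

4. Constants $c,C,C',\dots$ are absolute, except that in Theorem 1 and its proof they may depend on $\tau_1,\tau_2$. Running time counts exact arithmetic operations, eigendecompositions and random draws. "Polynomial time" means polynomial in $K,n,p$.

### Parameter Space

Fix $0<\tau_1<\tau_2$ and a known $m\ge0$. The choice $m=0$ is allowed. Let

$$\mathcal P=\Big\{(z,u,\{\Theta_r\}):\ \tau_1I\preceq\Omega_k\preceq\tau_2I\ \text{ and }\ |u_k|\ge m\ \text{ for all }k;\quad \frac nK\sum_ku_k^2\le N;$$
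$$\|\Theta_r\|_F=1,\quad |I_r|\ge K/N,\quad \sum_{k\in I_r}u_k=0\ \text{ for all }r\in[R]\Big\}.$$

Unlike Hu (2021), we absorb the scale of $\Theta_r$ into the degrees, and we place the spectral bounds on $\Omega_k$. The factors need not be definite. Define

$$J=\min_{k}\ \min_{s\ne z(k)}\ \inf_{|v|\ge m}\mathrm{Ch}(\Omega_k,\Theta_0+v\Theta_s),\qquad J_*=\min_{r\ne s}\ \inf_{|u|,|v|\ge m}\mathrm{Ch}(\Theta_0+u\Theta_r,\Theta_0+v\Theta_s).$$

Then $J\ge J_*$, and $J_*$ depends only on $\{\Theta_r\}$ and $m$.

### Estimator

Let $h(x)=-\log x$ on $[\tau_1/2,2\tau_2]$. Extend $h$ to a $C^2$ function on $\mathbb R$ that is quadratic on each side of this interval. Put

$$\mathcal Q_k(\Omega)=\langle S_k,\Omega\rangle+\operatorname{tr}h(\Omega),\qquad \mathcal V=\{\pm(m+j/\sqrt n):j=0,1,\dots\}\cap[-\tau_2\sqrt p,\tau_2\sqrt p].$$

Let $\sigma=C'\varepsilon$ for a large constant $C'$.

1. From randomly chosen categories, compute the list of covariance matrices of Lemma 5, with $N^{10}$ in place of $N$.
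2. Draw $N^3$ further categories. Let $\hat\Omega_i$ be the inverse of the list element with the largest likelihood for the $i$-th of them. Let $\hat\Theta_0$ be the average of the $\hat\Omega_i$, and put $x_i=\hat\Omega_i-\hat\Theta_0$.
3. Link $i$ and $j$ if the shorter of $x_i,x_j$ is within Frobenius distance $3\sigma$ of the line spanned by the longer. Take one $x_i$ from each connected component and normalize it to obtain $\hat\Theta_r$.
4. For every category not used so far, set $\hat z(k)=\arg\min_r\min_{v\in\mathcal V}\mathcal Q_k(\hat\Theta_0+v\hat\Theta_r)$.
5. Repeat steps 1–4 with a disjoint set of training categories. Merge the two partitions along the categories that both classify.

### Exact Clustering rate

**Theorem 1** (Sharp threshold)**.** *There is $C=C(\tau_1,\tau_2)$ such that the following holds whenever $\eta\in(0,1)$,*

$$N\ge\max(p,C),\qquad K\ge N^{C/\eta^2},\qquad n\ge C\log K .$$

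*(a) The estimator runs in polynomial time. At every parameter in $\mathcal P$ with $nJ\ge(1+\eta)\log K$, it clusters exactly with probability at least $1-1/N$.*

*(b) Fix unit-norm factors and an intercept with $2\tau_1I\preceq\Theta_0\preceq\tau_2I/2$. Suppose that $0<m\le1/C$, $Cnm^2\le N$, $2R\le N$ and $2R$ divides $K$. If $nJ_*\le(1-\eta)\log K$, then every estimator, even one that knows $\{\Theta_r\}$, has success probability at most $1/N$ at some $(z,u)$ allowed by $\mathcal P$.*

The list in step 1 is built without using the model, and it gives a general estimation result.

**Theorem 2** (Pooling without a model)**.** *Let $\Omega_1,\dots,\Omega_K$ be arbitrary precision matrices with spectra in $[e^{-N},e^N]$. Suppose that $N\ge\max(p,\log n,C)$, $K\ge N^C$ and $n\ge C\log K$. Let $\rho_k$ be the smallest radius such that $d(\Omega_k,\Omega_l)\le\rho_k$ for at least $K/N$ indices $l$. There is a polynomial-time estimator such that, with probability at least $1-5/N$,*

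$$d(\hat\Omega_k,\Omega_k)\le C\Big(\rho_k+\sqrt{\frac{\log K}{n}}\Big)\qquad\text{for all $k$ with }\rho_k\le1/C .$$

Without degree correction, the threshold is sharp for every configuration, including very ill-conditioned ones.

**Theorem 3** (No degree correction)**.** *Let $\Omega_k=\Theta_{z(k)}$, with spectra in $[e^{-N},e^N]$ and $|I_r|\ge K/N$. Put $J_0=\min_{r\ne s}\mathrm{Ch}(\Theta_r,\Theta_s)$. Suppose that $\eta\in(0,1)$, $N\ge\max(p,C)$ and $\min(n,\log K)\ge C\eta^{-2}\log N$.*

*If $nJ_0\ge(1+\eta)\log K$, a polynomial-time estimator clusters exactly with probability at least $1-1/N$. If $nJ_0\le(1-\eta)\log K$ and the categories are in uniformly random order, every estimator succeeds with probability at most $1/N$.*

**Remark 1.** For $\Theta_0=I$ and $\delta=\max_{r\ne s}|\cos(\Theta_r,\Theta_s)|$, we show below that $J_*=(1+O(m))\,m^2(1-\delta)/8$. For small $m$, the threshold in Theorem 1 is therefore

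$$n\sim\frac{8\log K}{m^2(1-\delta)} .$$

It involves neither $p$ nor $R$, and it allows $n\ll p$, where every $S_k$ is singular. By comparison, Hu (2021) minimizes the negative log-likelihood over all partitions. In that note's normalization, the stated bound is informative only when its constant $F^2$ is positive and $n\gtrsim p^2K/(m^2F^2)$.

**Remark 2** (Earlier work)**.** Hao et al. (2018) and Price et al. (2021) cluster graphical models by penalized likelihood. Chernoff-type thresholds, attained by a rough estimate followed by a likelihood step, are familiar from block models (Abbe and Sandon, 2015; Gao et al., 2018).

With many groups, the rough estimate is the obstacle. Even for isotropic location mixtures, known guarantees for spectral and distance methods need squared separation of at least the order of the smaller of $\sqrt R$ and the square root of the dimension; see Carpentier and Verzelen (2026). For regression batches, Kong et al. (2020) reach logarithmic batch size with quasi-polynomial resources. For centered Gaussian mixtures with single observations, the cost in Anderson et al. (2024) is polynomial in $p$ but superpolynomial in the inverse smallest weight.

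The closest work is that of Liu and Li (2022) and Diakonikolas and Kane (2024). We take from them the idea of testing differences of pairs through recursively projected tensor powers. Their analyses use the fact that the moment tensors of a finite mixture have rank at most the number of components. Here all $K$ matrices may be distinct, and in Theorem 2 they have no structure at all. The new step, Lemma 3, removes the rank assumption and any bound on the diameter by filtering between consecutive projections.

That filter exploits the fact that an inner product of independent copies fluctuates at the square root of the dimension (Chen and Qin, 2010). Diakonikolas et al. (2025) use a related trace bound, for second moments, under mean-shift contamination. The shrinking ridge in Lemma 5 is a form of recursive preconditioning (Kapralov et al., 2014; Kamath et al., 2019).

**Remark 3** (Scope)**.** The exponents are large and we have not optimized them. The results say nothing when $K$ is comparable to $p$ or $R$.

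## 2 Pooling without a model

Training categories are read in consecutive blocks from a uniformly random ordering of $[K]$. A procedure that reads $M$ categories can be coupled with one that reads independent uniform categories with fresh observations, except with probability $M^2/K$. We always have $M\le N^{C}$, and $K$ is a sufficiently larger power of $N$. The coupling therefore costs at most $N^{-3}$, and we treat training draws as independent. Conditioning on the training data does not change the law of the remaining categories.

### Likelihood comparisons

Write $f_n$ for the likelihood of $n$ observations under $f$.

**Lemma 1.** *All densities below are centered Gaussian.*

*(a) Let $d=d(f,g)$. Then $\mathbb E_f(g/f)^{1/2}\le(1+d^2/8)^{-1/2}$. If $\lambda\ge1/2$ and $\lambda d\le1/8$, then $\mathbb E_f(f/g)^\lambda\le e^{6\lambda^2d^2}$. Hence $\mathrm{Ch}(f,g)\ge\frac12\log(1+d^2/8)$, and $\mathrm{Ch}(f,g)\le6d^2$ when $d\le1/8$.*

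*(b) Suppose a fixed list $\mathcal A$ has an element within distance $a\le1/4$ of $f$. Let $\hat g$ maximize the likelihood over $\mathcal A$. For $x\le1$,*
$$\mathbb P_f\big(d(\hat g,f)\ge x\big)\le|\mathcal A|\exp(na^2-nx^2/36).$$

*(c) Suppose that $d(f,g),d(f',g')\le C'\varepsilon$ and $n\,\mathrm{Ch}(f,f')\ge(1+\eta)\log K$. If $\min(n,\log K)\ge C\eta^{-2}\log N$, with $C$ large in terms of $C'$, then $\mathbb P_f(g'_n\ge g_n)\le3K^{-1-\eta/2}$.*

*Proof.* (a) Take $f=\mathcal N(0,I)$, and let $g$ have precision $\operatorname{diag}(e^{y_i})$, so that $d^2=\sum y_i^2$. The first expectation is $\prod\cosh(y_i/2)^{-1/2}$, and $\cosh(y/2)\ge1+y^2/8$. With $b_i=e^{y_i}-1$, the logarithm of the second is

$$-\tfrac12\sum_i\big[\lambda\log(1+b_i)+\log(1-\lambda b_i)\big]\le\tfrac12(\lambda+\lambda^2)\sum_ib_i^2\le6\lambda^2d^2 .$$

Jensen's inequality gives $\mathrm{Ch}\le\mathrm{KL}(f\|g)\le\log\mathbb E_f(f/g)$.

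(b) Let $g^0$ be the close element, and let $d(g,f)\ge x$. By the Markov and Cauchy–Schwarz inequalities and (a),

$$\mathbb P_f(g_n\ge g^0_n)\le\big[\mathbb E_f(g/g^0)^{1/4}\big]^n\le(1+x^2/8)^{-n/4}e^{3na^2/4}.$$

Use $\log(1+x^2/8)\ge x^2/9$ and sum over $g$.

(c) Put $y=(\eta/4)\log K$ and $\lambda=1+12/\eta$. Let $E_1=\{f_n>e^yg_n\}$ and $E_2=\{g'_n>e^yf'_n\}$. By (a) and the size assumptions, both $\mathbb P_f(E_1)$ and $\mathbb P_{g'}(E_2)$ are at most

$$\exp(-\lambda y+6\lambda^2C'^2\log N)\le e^{-y}K^{-2}.$$

On $\{g'_n\ge g_n\}\setminus E_1$ we have $f_n\le e^yg'_n$. The part of this event inside $E_2$ thus has $\mathbb P_f$-probability at most $K^{-2}$. On the remaining part, $f_n\le e^{2y}f'_n$. By Chernoff's bound this has probability at most $e^{2y-n\mathrm{Ch}(f,f')}\le K^{-1-\eta/2}$. □

### Pair test

We use the inequality of Carbery and Wright (2001, Theorem 8) in the following form. If $g\ge0$ is a nonzero polynomial of degree at most four in a standard Gaussian vector of any dimension, then $\mathbb P(g\le x\,\mathbb Eg)\le Cx^{1/4}$ for all $x>0$.

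**Lemma 2.** *Let $g\ge0$ be a polynomial in $j$ independent standard Gaussian vectors, of degree at most four in each. Then $\mathbb P(g\le x)\le C_0^{\,j}(x/\mathbb Eg)^{1/8}$ for an absolute $C_0\ge1$.*

*Proof.* For $j=1$, integrating the Carbery–Wright bound gives $\mathbb Eg^{-1/8}\le C_0(\mathbb Eg)^{-1/8}$. The expectation of $g$ over one of the vectors is a polynomial of the same kind in the others. Integrating out one vector at a time gives $\mathbb Eg^{-1/8}\le C_0^{\,j}(\mathbb Eg)^{-1/8}$. Apply Markov's inequality. □

A *source* is the law $\nu$ of a vector $Z\in\mathbb R^D$ whose coordinates are polynomials of degree at most two in a standard Gaussian vector. Fix an arbitrary finitely supported distribution on sources. A *draw* picks a hidden source $\nu$ from it and reveals $18t$ independent copies $Z_{i,j}$, for $i\in[18]$ and $j\in[t]$. Write $\mu=\mathbb E[Z\mid\nu]$. Call $\nu$ *quiet* if $\mathbb E[ZZ^\top\mid\nu]\preceq I$.

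**Lemma 3** (Pair test)**.** *There are absolute constants $C,\Lambda$ with the following property. Let $N\ge C$ and $D\le N^2$. From $N^C$ draws and in time $N^C$, one can compute a test $\chi\in\{0,1\}$ that reads rows $1,\dots,16$ of a new draw. With probability at least $1-N^{-6}$ over the training draws:*

1. *$\mathbb P(\chi=0\mid\nu)\le N^{-7}$ for every quiet $\nu$;*
2. *$\mathbb P(\chi=1,\ |\langle v,\mu\rangle|>\Lambda)\le N^{-51}$ for every unit vector $v$;*
3. *$\mathbb E\big[\chi\,\mathbb E(\|Z\|^2\mid\nu)\big]\le N^{11}$.*

**Remark 4.** The test may accept sources whose means are large. Property 2 says that such means cannot line up in any one direction, which is enough for averaging.

*Proof.* **Step I: Construction.** Let $B$ and $M$ be integers chosen in Step III, and put $T=N^4\sqrt{BD}$. We successively build matrices $W_1,\dots,W_{t-1}\in\mathbb R^{B\times BD}$ with orthonormal rows. For each row $i$ of a draw, define vectors in $\mathbb R^{BD}$ by

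$$X_{i,1}=e_1\otimes Z_{i,1},\qquad X_{i,j+1}=(W_jX_{i,j})\otimes Z_{i,j+1}.$$

Let $F_j$ be the event that $|\langle X_{2i-1,l},X_{2i,l}\rangle|\le T$ for all $i\in[8]$ and $l\le j$. Both $X_{i,j}$ and $F_j$ involve only $W_1,\dots,W_{j-1}$.

Given these matrices, let $\hat A_j$ be the symmetrized average of $\mathbf 1_{F_j}X_{17,j}X_{18,j}^\top$ over $M$ fresh draws. The rows of $W_j$ are eigenvectors for the $B$ largest eigenvalues of $\hat A_j$. The test is

$$\chi=\mathbf 1_{F_t}\cdot\mathbf 1\{\|Z_{i,1}\|\le N^5\text{ for all }i\in[8]\}.$$

**Step II: Effect of the filter.** Fix the matrices built so far, and put

$$\xi_j=\mathbb E[X_{1,j}\mid\nu],\qquad \Gamma_j=\mathbb E[X_{1,j}X_{1,j}^\top\mid\nu],\qquad q_j=\|\Gamma_j\|_F.$$

Then

$$\mathbb E[\langle X_{1,j},X_{2,j}\rangle^2\mid\nu]=q_j^2,\qquad\|\xi_j\|^2\le q_j,\qquad(\operatorname{tr}\Gamma_j)^2\le BDq_j^2.$$

If $\nu$ is quiet, induction gives $\Gamma_j\preceq I$, so $q_j^2\le BD$. Markov's inequality bounds its rejection probability by $8tN^{-8}+8DN^{-10}\le N^{-7}$. This is property 1.

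Apply Lemma 2 to the eight independent variables $\|Z_{i,1}\|^2$. This gives $\mathbb P(\chi=1\mid\nu)\,\mathbb E(\|Z\|^2\mid\nu)\le C_0^8N^{10}$, and property 3 follows.

The variable $\langle X_{1,j},X_{2,j}\rangle^2$ has degree at most four in each of $2j$ independent Gaussian vectors. Applying Lemma 2 to the eight pairs of rows gives, for every source,

$$q_j^2\,\mathbb P(F_j\mid\nu)\le L^2,\qquad L:=C_0^{8t}T\le N^{C_1}\sqrt B. \tag{1}$$

Here $C_1$ is absolute and does not depend on $B$.

**Step III: Effect of the projection.** The rows are independent given $\nu$. Hence $\hat A_j$ has mean $A_j=\mathbb E[\mathbf 1_{F_j}\xi_j\xi_j^\top]\succeq0$. By (1),

$$\operatorname{tr}A_j\le\mathbb E[\mathbf 1_{F_j}q_j]\le L,\qquad \mathbb E\|\hat A_j-A_j\|_F^2\le\frac{\mathbb E[\mathbf 1_{F_j}(\operatorname{tr}\Gamma_j)^2]}{M}\le\frac{BDL^2}{M}.$$

The trace grows only like $\sqrt B$, while we keep $B$ eigenvectors. Choose $B=\lceil N^{2C_1+106}\rceil$, so that the $(B+1)$-th eigenvalue of $A_j$ is at most $L/B\le N^{-53}$.

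Choose $M=\lceil BDL^2N^{113}\rceil$. With probability at least $1-tN^{-7}\ge1-N^{-6}$, we have $\|\hat A_j-A_j\|_F\le N^{-53}$ for every $j<t$. On this event, with $\Pi_j=I-W_j^\top W_j$, Weyl's inequality gives

$$\|\Pi_jA_j\Pi_j\|_{\rm op}\le3N^{-53}\qquad(j<t). \tag{2}$$

The numbers $B$, $M$ and $L$ are bounded by fixed powers of $N$, which gives the stated cost.

**Step IV: Combine.** Fix a unit vector $v$. Put $w_1=e_1\otimes v$ and $w_{j+1}=(W_jw_j)\otimes v$, so that $\|w_j\|\le1$. Since $\xi_{j+1}=(W_j\xi_j)\otimes\mu$, the numbers $a_j=\langle w_j,\xi_j\rangle$ satisfy

$$a_1=\langle v,\mu\rangle,\qquad a_{j+1}=\big(a_j-\langle w_j,\Pi_j\xi_j\rangle\big)\langle v,\mu\rangle .$$

By (2) and Markov's inequality, $\mathbb P(F_j,\ |\langle w_j,\Pi_j\xi_j\rangle|>1)\le3N^{-53}$.

Now consider a source with $|\langle w_j,\Pi_j\xi_j\rangle|\le1$ for all $j<t$, and with $|\langle v,\mu\rangle|>\Lambda\ge2$. Induction gives $|a_j|\ge2(\Lambda/2)^j$. Thus $q_t\ge a_t^2\ge(\Lambda/2)^{2t}$, and (1) yields

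$$\mathbb P(F_t\mid\nu)\le L^2(\Lambda/2)^{-4t}.$$

The construction does not involve $\Lambda$, and $t\ge\log N$. A large absolute $\Lambda$ therefore makes this bound at most $N^{-52}$. Since $F_t\subseteq F_j$, the probability in property 2 is at most $3tN^{-53}+N^{-52}\le N^{-51}$. □

### From the test to a list

Now let $G$ be a finitely supported distribution on sources. Denote the observed vectors by $Y\in\mathbb R^D$ and their means by $\theta$. A set $\mathcal C$ of sources is a *clump* if $G(\mathcal C)\ge1/N$, its members have $\operatorname{Cov}(Y)\preceq I/4$, and their means are pairwise within distance $1/2$.

**Lemma 4.** *Let $N\ge C$ and $D\le N^2$. From $N^C$ draws and in time $N^C$, one can compute at most $N^2$ vectors with the following property. If $\theta^\circ$ is the mean of a member of a fixed clump $\mathcal C$, then with probability at least $1-N^{-5}$ one of the vectors is within $2\Lambda+3$ of $\theta^\circ$.*

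*Proof.* **Step I: Procedure.** The entrywise difference of two independent draws is a draw from a distribution on difference sources. Train the test of Lemma 3 on such differences, and condition on its success. If both sources lie in $\mathcal C$, their difference is quiet.

Take $N^2$ new draws, called anchors, and $N^{28}$ new draws, called partners. For each anchor, output the average of $Y'=Y_{17,1}$ over the partners whose difference with that anchor is accepted. Skip the anchor if there are none. The test does not read $Y'$.

**Step II: Exceptional partners.** For the analysis, build a set $\mathcal E$ of sources, starting from the empty set. For a unit vector $v$, put $H_v=\{\langle v,\theta-\theta^\circ\rangle>\Lambda+1\}$. While some $v$ has $G(H_v\setminus\mathcal E)>N^{-22}$, add $H_v$ to $\mathcal E$. At the end, $\mathcal E$ is a union of at most $N^{22}$ sets $H_v$, and

$$G(H_v\setminus\mathcal E)\le N^{-22}\quad\text{for every unit }v. \tag{3}$$

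**Step III: One good anchor.** Except with probability $e^{-N}$, some anchor has its source in $\mathcal C$. Take the first one. Its source has law $G(\cdot\mid\mathcal C)\le N\,G$. Let $\mathbb E'$ denote expectation over a partner, whose mean is $\theta'$, with the anchor's data fixed. Define

$$\pi=\mathbb E'\chi,\qquad \beta=\mathbb E'[\chi(Y'-\theta^\circ)],\qquad \omega=\mathbb E'[\chi\|Y'-\theta^\circ\|^2],\qquad \zeta=\mathbb E'[\chi\mathbf 1_{\mathcal E}].$$

Given the two sources, $\mathbb E\|Y'-\theta^\circ\|^2\le2\mathbb E\|Z\|^2+1/2$, where $Z$ is their difference. Property 3 thus gives $\mathbb E\omega\le3N^{12}$.

A partner in $H_v$ produces a difference with $|\langle v,\mu\rangle|>\Lambda$. Property 2 thus gives $\mathbb E\zeta\le N\cdot N^{22}\cdot N^{-51}=N^{-28}$.

By property 1, the anchor rejects more than half of the mass of $\mathcal C$ with probability at most $2N^{-7}$. Hence, except with probability $5N^{-6}$,

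$$\omega\le N^{18},\qquad\zeta\le N^{-22},\qquad\pi\ge1/(2N).$$

We also have $\beta=\mathbb E'[\chi(\theta'-\theta^\circ)]$. Split this expectation according to $H_v$, and use (3) and the Cauchy–Schwarz inequality. For all unit $v$ simultaneously,

$$\langle v,\beta\rangle\le(\Lambda+1)\pi+\sqrt{\omega(\zeta+N^{-22})}\le(\Lambda+1)\pi+2N^{-2}.$$

By Chebyshev's inequality, the empirical versions of $\beta$ and $\pi$ are within $N^{-2}$ of them, except with probability $2N^{-6}$. The output for this anchor is then within

$$\frac{(\Lambda+1)\pi+3N^{-2}}{\pi-N^{-2}}\le2\Lambda+3$$

of $\theta^\circ$. The failure probabilities sum to at most $N^{-5}$. □

Call category $k$ *typical* if $\mathcal C_k=\{l:d(\Sigma_l,\Sigma_k)\le\varepsilon\}$ has at least $K/N$ elements.

**Lemma 5** (List)**.** *Let $\Sigma_1,\dots,\Sigma_K$ be arbitrary with spectra in $[e^{-N},e^N]$. Suppose that $N\ge\max(p,C)$, $n\ge C\log N$ and $K\ge N^C$. In polynomial time, and from $N^{O(1)}$ random categories, one can compute at most $N^2$ positive definite matrices. With probability at least $1-N^{-2}$, every typical $\Sigma_k$ is within distance $C_2\varepsilon$ of one of them. Here $C_2$ is absolute.*

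*Proof.* Choose a maximal family of typical categories whose sets $\mathcal C_k$ are disjoint, and call their covariances *centers*. There are at most $N$ centers, and every typical $\Sigma_k$ is within $2\varepsilon$ of one. It suffices to approximate the centers.

Start a ridge parameter at $s=2e^N\sqrt p$. Halve it until $s\le e^{-N}$, and then set it to $0$. This takes at most $4N$ rounds. We maintain a list of at most $N^2$ matrices such that

$$\text{each center $\Sigma^\circ$ has a list element $Q$ with } d(Q,\Sigma^\circ+sI)\le1/2. \tag{4}$$

Initially the list $\{sI\}$ satisfies (4). Consider a round from $s$ to $s'$. In every round, $\Sigma^\circ+sI\preceq2(\Sigma^\circ+s'I)$.

**Step I: Refine.** Split the observations of a category into $18t$ blocks of size $b=\lfloor n/(18t)\rfloor$. For a list element $Q$, turn each block covariance $S$ into

$$Y=\tfrac{\sqrt b}{6}\operatorname{vec}(Q^{-1/2}SQ^{-1/2}).$$

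This makes a random category a draw, with $D=p^2$. Run Lemma 4 for every $Q$ on fresh categories. Symmetrize its outputs and undo the scaling and the whitening, obtaining matrices $A$. The *candidates* are the positive definite matrices among the $A+s'I$. There are at most $N^4$ of them.

Let $\Sigma^\circ=\Sigma_k$ be a center, and let $Q$ satisfy (4). For $l\in\mathcal C_k$ we have $\Sigma_l\preceq e^{\varepsilon+1/2}Q\preceq2Q$. The variance formula for Gaussian quadratic forms then gives $\operatorname{Cov}(Y)\preceq\frac8{36}I$. Moreover $\|\Sigma_l-\Sigma^\circ\|_Q\le4\varepsilon$, so the means of $Y$ differ by at most $\frac43\sqrt b\,\varepsilon\le\frac12$. Thus $\mathcal C_k$ is a clump.

With probability at least $1-N^{-5}$, some output therefore has $\|A-\Sigma^\circ\|_Q\le6(2\Lambda+3)/\sqrt b\le C'\varepsilon$. Since $Q\preceq4(\Sigma^\circ+s'I)$ and $\varepsilon$ is small, $A+s'I$ is a candidate, and

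$$d(A+s'I,\Sigma^\circ+s'I)\le8C'\varepsilon.$$

**Step II: Prune.** Draw $N^2$ fresh categories and add independent $\mathcal N(0,s'I)$ noise to their observations. Each selects the candidate of largest likelihood. The selected candidates form the new list. If there are no candidates, use $\{I\}$.

Except with probability $e^{-N}$, some drawn category lies in $\mathcal C_k$. The first such $l$ has $d(\Sigma_l+s'I,\Sigma^\circ+s'I)\le4\varepsilon$. By Lemma 1(b), its selection is within $C''\varepsilon$ of $\Sigma^\circ+s'I$, except with probability $N^{-5}$.

The constant $C''$ is the same in every round, and $C''\varepsilon\le1/2$ because $n\ge C\log N$. So (4) is restored. In the last round $s'=0$, and we obtain the claim with $C_2=C''+2$. Summing over rounds and centers, and adding the coupling error, the failure probability is at most $4N\cdot N\cdot3N^{-5}+N^{-3}\le N^{-2}$. □

*Proof of Theorem 2.* Run Lemma 5 with $n_j=\lceil2^{-j}n\rceil$ observations per category, for every $j\ge0$ at which $n_j$ meets that lemma's requirement. There are at most $2N$ runs. Their union has at most $2N^3$ elements, and all runs succeed with probability at least $1-2/N$.

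The radii $\varepsilon_j=\sqrt{\log N/n_j}$ start at $\varepsilon$, grow by factors of at most $2$, and end above an absolute constant. If $\rho_k\le1/C$, some $j$ therefore satisfies $\rho_k\le\varepsilon_j\le2\max(\rho_k,\varepsilon)$. Category $k$ is typical in that run, so the union has an element within $2C_2\max(\rho_k,\varepsilon)$ of $\Sigma_k$.

Build two such unions from disjoint training sets. Each category maximizes its likelihood over a union that it did not help to train, and we invert the result. By Lemma 1(b), the error exceeds $C'(\rho_k+\gamma)$ with conditional probability at most $K^{-2}$. A union bound over $k$ completes the proof. □

## 3 Proof of the thresholds

### Upper bound

*Proof of Theorem 1(a).* The running time follows from Lemma 5 and $|\mathcal V|\le2\tau_2\sqrt{pn}+2$. We analyze one pass through steps 1–4 of the estimator.

**Step I: Intercept.** By Markov's inequality, at most a fraction $N^{-5}$ of the categories have $|u_k|>N^3/\sqrt n$. Divide the others into cells, by group and by degree intervals of length $\tau_1/(2\sqrt n)$. Since $R\le N$, there are at most $N^5$ cells. Each has $d$-diameter at most $n^{-1/2}$.

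Cells with fewer than $K/N^{10}$ members contain at most $KN^{-5}$ categories in total. So all but a fraction $2N^{-5}$ of the categories are typical for the parameter $N^{10}$.

Let $k_1,\dots,k_{N^3}$ be the categories drawn in step 2. Except with probability $CN^{-2}$, the following statements hold.

- Every $k_i$ is typical, and every group appears among them.
- We have $\|\hat\Omega_i-\Omega_{k_i}\|_F\le C\varepsilon$ for all $i$, by Lemmas 5 and 1(b).
- The average of the $\Omega_{k_i}$ is within $n^{-1/2}$ of $\Theta_0$. Indeed, the centering constraint makes it unbiased, and its mean squared error is at most $(N/n)/N^3$.

Put $y_i=\Omega_{k_i}-\Theta_0$. If the constant in $\sigma$ is large, then

$$\|\hat\Theta_0-\Theta_0\|_F\le\sigma,\qquad\|x_i-y_i\|_F\le\sigma,\qquad n^{-1/2}\le\sigma .$$

Condition on training data for which these statements hold.

**Step II: Factors.** Let $\Delta$ be the minimum, over $k$ and $s\ne z(k)$, of the Frobenius distance from $u_k\Theta_{z(k)}$ to the line $\mathbb R\Theta_s$. For the minimizing pair, one of $v=\pm u_k$ satisfies $\|u_k\Theta_{z(k)}-v\Theta_s\|_F\le\sqrt2\Delta$, and $|v|\ge m$. If $\Delta$ is below a small constant, Lemma 1(a) gives $\gamma^2\le J\le C\Delta^2$. Since $\gamma\le1$, in either case

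$$\Delta\ge c\gamma,\qquad \sigma/\Delta\le C\sqrt{\log N/\log K}. \tag{5}$$

The assumption on $K$ makes this ratio smaller than any constant required below.

Suppose $\|x_i\|_F\le\|x_j\|_F$. If $k_i$ and $k_j$ share a group, then $y_i=\lambda y_j$, and $|\lambda|\le2$ because $\|y_j\|_F\ge\Delta\ge2\sigma$. Thus $\|x_i-\lambda x_j\|_F\le3\sigma$, and the pair is linked.

Conversely, if the pair is linked, the projection coefficient satisfies $|\lambda|\le1$. Then $\|y_i-\lambda y_j\|_F\le5\sigma<\Delta$, so the two groups agree. The connected components therefore correspond exactly to the $R$ groups.

After choosing the sign of $\Theta_r$, the representative of group $r$ has $y_i=\ell_r\Theta_r$ with $\ell_r>0$. Then $\|\hat\Theta_r-\Theta_r\|_F\le2\sigma/\ell_r$. For every real $v$,

$$\|(\hat\Theta_0+v\hat\Theta_r)-(\Theta_0+v\Theta_r)\|_F\le\sigma(1+2|v|/\ell_r). \tag{6}$$

**Step III: Relative error.** Fix a category $k$ outside the training set, and let $r=z(k)$. Choose $u\in\mathcal V$ with $|u|\le|u_k|$ and $|u-u_k|\le n^{-1/2}$, and put $P=\hat\Theta_0+u\hat\Theta_r$. For a competitor $(s,v)$, with $s\ne r$ and $v\in\mathcal V$, put

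$$P'=\hat\Theta_0+v\hat\Theta_s,\qquad\Omega'=\Theta_0+v\Theta_s,\qquad H=\|\Omega'-\Omega_k\|_F.$$

Category $k$ is misclassified only if $\mathcal Q_k(P')\le\mathcal Q_k(P)$ for some competitor.

Let $\alpha$ be the angle between the two lines. We have $H\ge\Delta$ and $H\ge\max(|u_k|,|v|)\sin\alpha$. Also $\min(\ell_r,\ell_s)\sin\alpha\ge\Delta$. Hence $H\ge\Delta\max(1,|u_k|/\ell_r,|v|/\ell_s)$, and (6) gives

$$\max\big(\|P-\Omega_k\|_F,\ \|P'-\Omega'\|_F\big)\le4\sigma H/\Delta. \tag{7}$$

This holds even for degrees far outside the range seen in training. Note also that, for $x\ge n^{-1/2}$, at most $6Rx\sqrt n$ competitors have $H\le x$.

**Step IV: Far competitors.** Suppose $H>C_3\gamma$, where $C_3$ is chosen below. The assumption on $n$ lets us require $C_3\gamma\le\min(1,\tau_1/4)$.

The Hessian of $\operatorname{tr}h$ has as its eigenvalues divided differences of $h'$. These lie in $[1/(4\tau_2^2),4/\tau_1^2]$. The gradient of $\operatorname{tr}h$ at $\Omega_k$ is $-\Sigma_k$. By Taylor's theorem, (5) and (7), the inequality $\mathcal Q_k(P')\le\mathcal Q_k(P)$ forces

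$$\langle S_k-\Sigma_k,P-P'\rangle\ge cH^2,\qquad\text{where }\|P-P'\|_F\le2H.$$

By Bernstein's inequality for weighted sums of $\chi^2$ variables, this has probability at most

$$2\exp\big(-c'n\min(H^2,H)\big)\le2\exp(-c'nC_3\gamma H).$$

Choose $C_3$ so that $c'C_3^2\ge3$. Summing over the shells $iC_3\gamma<H\le(i+1)C_3\gamma$, the far competitors contribute at most

$$\sum_{i\ge1}12R(i+1)C_3\sqrt{\log K}\,K^{-3i}\le K^{-2}.$$

**Step V: Near competitors.** Suppose $H\le C_3\gamma$. Then $P$, $P'$ and $\Omega'$ are within $\tau_1/2$ of $\Omega_k$. They are positive definite, and comparing $\mathcal Q_k$ at $P$ and $P'$ is the same as comparing Gaussian likelihoods. By (5) and (7), both $d(P,\Omega_k)$ and $d(P',\Omega')$ are at most $C\varepsilon$. Also $\mathrm{Ch}(\Omega_k,\Omega')\ge J$. Lemma 1(c) bounds the probability for each near competitor by $3K^{-1-\eta/2}$.

**Step VI: Combine.** Summing over competitors and categories, the conditional probability of any error is at most

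$$CR\sqrt{\log K}\,K^{-\eta/2}+K^{-1}\le N^{-2}.$$

Both passes are therefore correct outside their training sets, except with probability $CN^{-2}\le1/N$. The two training sets together have fewer than $K/N$ members. Every group thus has a member classified by both passes, and the merged partition is exact. □

### Lower bound

The next lemma uses the tilting argument of Shannon, Gallager and Berlekamp (1967), with a variance bound that is uniform in the dimension and the conditioning.

**Lemma 6.** *Fix precision matrices $\Omega_1,\dots,\Omega_K$ and a partition of $[K]$. Suppose that one group contains at least $K/N$ copies of $\Omega$, another contains at least $K/N$ copies of $\Omega'$, and $n\,\mathrm{Ch}(\Omega,\Omega')\le(1-\eta)\log K$. Let $N\ge C$, $K\ge N^{C/\eta^2}$ and $n\ge C/\eta^2$. If the categories are put in uniformly random order, every estimator recovers the partition with probability at most $1/N$.*

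*Proof.* **Step I: Overlap.** Let $f,f'$ be the two densities, and put $E=\mathrm{Ch}(f,f')$. We claim that

$$\pi_0:=\int\min(f_n,f'_n)\ge K^{-1+\eta/2}.$$

This is clear if $f=f'$. Otherwise, the optimal $\lambda$ is interior. The Gaussian density $f^*\propto f^{1-\lambda}f'^\lambda$ then satisfies $\mathrm{KL}(f^*\|f)=\mathrm{KL}(f^*\|f')=E$.

Take coordinates in which $f^*=\mathcal N(0,I)$ and $f$ has precision $\operatorname{diag}(a_i)$, and put $\kappa_i=a_i-1-\log a_i\ge0$. Under $f^*$, the variable $\log(f^*/f)$ has mean $\frac12\sum\kappa_i=E$ and variance $\frac12\sum(a_i-1)^2$. Since $(a_i-1)^2\le C(\kappa_i+\kappa_i^2)$, this variance is at most $C(E+E^2)$. The same holds for $f'$.

By Chebyshev's inequality, with $f^*_n$-probability at least $1/2$ we have $\min(f_n,f'_n)\ge f_n^*e^{-nE-y}$, where

$$y=C\sqrt{n(E+E^2)}\le C\Big(\sqrt{\log K}+\frac{\log K}{\sqrt n}\Big)\le\frac\eta4\log K.$$

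The claim follows.

**Step II: Erasure.** Write $f_n$ and $f'_n$ as mixtures that share a component of weight $\pi_0$. Generate the data of the designated copies through these mixtures, and mark a category when it uses the shared component. The numbers $e,e'$ of marked categories in the two groups are binomial, with means at least $K^{\eta/2}/N\ge N^2$. Both exceed $4N$ with probability at least $1-1/(2N)$.

Reveal $e$, $e'$, the set of marked positions, and the identities of all unmarked categories. Given this information and the data, the marked members of the first group form a uniform $e$-subset of the marked positions. At most two subsets give the same partition. The success probability is therefore at most $1/(2N)+2/(8N)\le1/N$. □

*Proof of Theorem 1(b).* Take the pair $r\ne s$ that attains $J_*$, and let $\alpha$ be the angle between its lines. Choosing $|u|=|v|=m$ with suitable signs, Lemma 1(a) gives $J_*\le Cm^2\sin^2\alpha$.

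For general $u,v$, put $w=\max(|u|,|v|)$. The two matrices are at Frobenius distance at least $w\sin\alpha$, and both are $\preceq(\tau_2+w)I$. By Lemma 1(a), their Chernoff information is at least

$$c\,\frac{w^2\sin^2\alpha}{(\tau_2+w)^2}.$$

Since $m$ is small, the infimum defining $J_*$ is therefore attained at some $u,v$ with $m\le|u|,|v|\le C'm$.

Take $R$ groups of equal size. Give group $r$ the degrees $\pm u$, group $s$ the degrees $\pm v$, and all other groups the degrees $\pm m$, using both signs equally often. Under the stated assumptions, this configuration and all its reorderings belong to $\mathcal P$. The matrices $\Theta_0+u\Theta_r$ and $\Theta_0+v\Theta_s$ each occur $K/(2R)\ge K/N$ times in their groups. By Lemma 6, every estimator has success probability at most $1/N$ at some reordering. □

The same localization proves the formula in Remark 1. If $\Theta_0=I$ and $|u|,|v|\le C'm$, a second-order expansion of $\log\det$ gives $\mathrm{Ch}=(1+O(m))\|u\Theta_r-v\Theta_s\|_F^2/16$. The minimum of the squared norm over $|u|,|v|\ge m$ is $2m^2(1-|\langle\Theta_r,\Theta_s\rangle|)$.

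*Proof of Theorem 3.* The lower bound is Lemma 6. For the upper bound, note that every category is typical. Compute the list of Lemma 5, and let $N^2$ further categories select from it by likelihood. By Lemma 1(b), except with probability $CN^{-2}$, every group appears among them and every selection is within $C'\varepsilon$ of its true covariance.

By Lemma 1(a), distinct $\Theta_r$ are at distance at least $\min(1/8,\sqrt{J_0/6})>4C'\varepsilon$. Linking the selections at distance at most $2C'\varepsilon$ therefore sorts them exactly by group. Keep one selection per group, and assign each remaining category by maximum likelihood.

By Lemma 1(c), the probability of any error is at most $3RK^{-\eta/2}\le N^{-2}$. Repeat with a disjoint training set, and merge the two partitions as in Theorem 1(a). □
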